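# Zipf's Law Is the Threshold for Efficient Lexinvariant Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexinvariant language model has no fixed token embeddings and must infer from the context what each symbol stands for. Huang et al. showed that such a model can approach the true language model once the context is nearly linear in the vocabulary size $d$. However, their model averages over all $d!$ cipher keys. In this paper, we ask how much context is needed in polynomial time, and find that the answer is governed by Zipf's law. We study rapidly mixing languages in which the token of rank $v$ has frequency of order $v^{-\alpha}$, co-occurrence ratios are bounded, and frequent words are representative of rare ones. First, we construct a polynomial-time lexinvariant model that matches the true $k$-gram predictor after $d^{\max\{1,k(1-\alpha)\}+\delta}$ tokens, for any $\delta>0$. It needs no known symbols and no low-rank structure. Second, under the standard noisy XOR assumption, we prove that this exponent is optimal for every $k\ge2$ and $\alpha\in[1/2,1]$. The lower bound covers every polynomial-size architecture, however it is trained. At Zipf's exponent $\alpha=1$, nearly linear context therefore suffices for every $k$. At any smaller exponent, no fixed polynomial does.

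## 1 Introduction

A standard language model (LM) stores what it knows about a word in that word's embedding. Huang et al. [1] asked whether this is necessary. They called an LM *lexinvariant* if renaming the vocabulary does not change the probability of any text. Such a model reads every text as a substitution cipher with an unknown key. They proved that some lexinvariant LM reaches average $L_1$ error $\epsilon$ after $\tilde O(d/\epsilon^4)$ tokens, and they observed that Transformers with random embeddings learn to decipher in context.

That theorem does not explain the observation, because it places no limit on computation. Its model is the mixture $p'$ of all $d!$ renamings of the true language $p$. The statistical side is simple: $p'\ge p/d!$, so the cumulative KL divergence is at most $\log d!$, as in Shannon's unicity distance [2]. But finding the most likely key is NP-hard even for bigrams [3]. The obvious efficient alternative is to ignore $p$ and count $k$-grams in the context, which takes about $d^k$ tokens.

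We therefore ask: can an *efficient* model without a lexicon make use of its knowledge of the language? We find that this depends sharply on how fast word frequencies decay. For $k$-gram languages with Zipf exponent $\alpha$, in the class defined in Section 2.1, the worst-case context lengths are as follows, ignoring arbitrarily small powers of $d$.

| Zipf exponent | Unlimited computation | Polynomial time |
|---|---|---|
| $1-1/k\le\alpha\le1$ | $d$ | $d$ |
| $1/2\le\alpha<1-1/k$ | $d$ | $d^{k(1-\alpha)}$ |
| $0<\alpha<1/2$ | $d$ | between $d^{k/2}$ and $d^{k(1-\alpha)}$ |

The upper bounds are unconditional. The superlinear lower bounds assume that noisy XOR is hard. We do not close the gap in the last row.

On the algorithmic side, we guess the meaning of a few frequent tokens and extend the guess to rarer ones through a constant number of assignment problems. At $\alpha=1$, the exponents of the context length and the running time are both independent of $k$. The guarantee then extends to languages with no finite window, such as hidden Markov models.

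On the hardness side, we give an explicit language whose grammar uses only two bits of each token. A standard LM predicts it easily. Once the tokens are renamed, it is computationally indistinguishable from independent words until the context nearly reaches the stated lower bound.

## 2 Efficient Lexinvariant Language Models

A language is a stationary process $(x_t)$ over $\mathcal V=[d]$, with tokens numbered by their approximate frequency rank. We write $p(z)$ for the probability of a string $z$. It is a *$k$-gram language* if the next-token distribution depends only on the last $k-1$ tokens.

A model maps a prefix $x_{<t}=(x_1,\dots,x_{t-1})$ to a possibly random distribution $q(\cdot\mid x_{<t})$. It is *lexinvariant* if $q(\pi(\cdot)\mid\pi(x_{<t}))$ has the same law as $q(\cdot\mid x_{<t})$ for every permutation $\pi$. It is *efficient* if it is computed by randomized circuits of size $\mathrm{poly}(d,t)$. These circuits may depend arbitrarily on $p$, so they include polynomial-size versions of the random-embedding Transformer of [1]. We measure
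$$\mathrm{Err}_t(q)=\mathbb E\,\|p(\cdot\mid x_{<t})-q(\cdot\mid x_{<t})\|_1 .$$
All asymptotics are for $d\to\infty$, and logarithms are natural.

### 2.1 Zipfian Languages

Fix $k\ge2$ and $\alpha\in(0,1]$. For real $r\ge1$, let
$$w_r=\frac{r^{-\alpha}}{\sum_{v\in\mathcal V}v^{-\alpha}},\qquad W(r)=\sum_{v\in\mathcal V,\,v\le r}w_v .$$
For a string $z$, let $w(z)=\prod_jw_{z_j}$. The *scales* are the numbers $d,d/2,d/4,\dots$ that are at least $1$. The *band* at scale $r$ is $B(r)=\{v\in\mathcal V:r/2<v\le r\}$.

We compare two tokens by substituting one for the other. For $u\in\mathcal V^{k-1}$, let $u\oplus_iv$ be the $k$-gram obtained by inserting $v$ at position $i$. Put
$$\phi_i(u;a,b)=\left(\frac{p(u\oplus_ia)-p(u\oplus_ib)}{w(u)\,(w_a+w_b)}\right)^2 .$$
For a tuple $\mathbf r$ of $k-1$ scales, let $\Delta_i^{\mathbf r}(a,b)$ be the average of $\phi_i(u;a,b)$ over $u\in B(r_1)\times\dots\times B(r_{k-1})$. Finally, let $\lambda(x)=\log^2(x\log d)$.

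**Definition 2.1.** Fix $\Lambda\ge1$ and a sequence $\xi_d\to0$. A language is *$(k,\alpha)$-Zipfian* if it satisfies three conditions.

- **(Z) Frequencies.** Every token has $w_v/\Lambda\le p(v)\le\Lambda w_v$, and every $k$-gram has $p(z)\le\Lambda w(z)$.
- **(M) Mixing.** For all $\tau\ge1$, the joint law of $(x_t)_{t\le0}$ and $(x_t)_{t\ge\tau}$ is within total variation $\Lambda e^{-\tau/\Lambda}$ of the product of their laws.
- **(H) Homogeneity.** For all tokens $a,b$, all positions $i$, and all $\mathbf r,\mathbf r'$ with entries at least $\lambda(\max\{a,b\})$,
$$\Delta_i^{\mathbf r}(a,b)\le\Lambda\,\Delta_i^{\mathbf r'}(a,b)+\xi_d .$$

Condition (Z) allows forbidden $k$-grams. It requires the power law only up to a constant factor, so counting alone need not identify any token. Condition (H) says that words that are interchangeable next to frequent words are also interchangeable next to rare ones, and conversely. It holds when meanings are assigned independently of ranks.

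**Proposition 2.2.** Let the embeddings $e_1,\dots,e_d$ be i.i.d. from any distribution, which may depend on $d$. For every fixed $k$, each of the following stationary languages is $(k,\alpha)$-Zipfian with probability $1-o(1)$, for suitable $\Lambda$ and $\xi_d$.

1. *Neural LMs with bounded logits.* Here $p(v\mid\text{past})\propto w_v\,g(e_{x_{t-\ell}},\dots,e_{x_{t-1}},e_v)$, where $\ell$ and $\Lambda_0$ are fixed and $g$ is any measurable function into $[1,\Lambda_0]$.
2. *Hidden Markov models.* A fixed finite irreducible aperiodic chain emits $v$ from state $s$ with probability proportional to $w_ve_v(s)$. Here $e_v(s)\in[0,1]$, and both $\max_se_v(s)$ and $\min_s\mathbb Ee_v(s)$ are at least a fixed positive constant.

The proof is in Appendix C. In the first example, $g$ may depend on $d$ and the embeddings may have any dimension. The language can thus have on the order of $d^k$ unrelated parameters.

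### 2.2 Convergence in Polynomial Time

As an intuitive example, suppose that the $r$ most frequent tokens have been deciphered. A slightly rarer token can be studied in the windows where its $k-1$ neighbors are all known. A text of length $T$ has about
$$T\,w_r\,W(r)^{k-1}\approx\frac Tr\left(\frac rd\right)^{k(1-\alpha)}$$
such windows, and we need this number to be large for every $r$. If $k(1-\alpha)\le1$, the bottleneck is $r=d$, and $T\approx d$ suffices. Otherwise the bottleneck is getting started, which costs $T\approx d^{k(1-\alpha)}$.

Formally, let
$$\gamma=\max\{1,\;k(1-\alpha)\},\qquad \epsilon_k(p)=\sup_{t\ge k}\mathbb E\,\|p(\cdot\mid x_{<t})-p(\cdot\mid x_{t-k+1},\dots,x_{t-1})\|_1 .$$

**Theorem 2.3.** Fix $k,\alpha,\Lambda,(\xi_d)$ and $\delta\in(0,1)$. There is a lexinvariant model $q$, with query access to the probabilities of strings of length at most $k$, such that every $(k,\alpha)$-Zipfian language satisfies
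$$\mathrm{Err}_t(q)\le\epsilon_k(p)+o(1)\qquad\text{for all }t\ge d^{\gamma+\delta}.$$
The $o(1)$ term is uniform in $p$ and $t$. The model uses $O(d^{\max\{3,\gamma+1\}+\delta})$ queries and arithmetic operations.

For a $k$-gram language, $\epsilon_k(p)=0$. In general $\epsilon_k(p)\le\sqrt{2I/k}$, where $I$ is the mutual information between past and future, as observed by Sharan et al. [4]. Indeed, the entropies $h_j=H(x_j\mid x_{<j})$ decrease to a limit $h$, and $I\ge\sum_{j\le k}(h_j-h)\ge k(h_k-h)$. The expected KL divergence between the two predictors is $h_k-h_t\le I/k$, and Pinsker's inequality applies.

Both examples in Proposition 2.2 have bounded $I$. So at $\alpha=1$, we may take $k$ large and obtain *any constant accuracy against the true model with context $d^{1+\delta}$ and time $O(d^{3+\delta})$*.

Appendix A contains the proof. The main difficulty is that the grammar may have many near-synonyms, so some labels will be wrong. Several individually harmless substitutions could combine into a $k$-gram on which the grammar behaves very differently. We prevent this by requiring every partial key to be injective and to preserve frequencies up to a constant factor. Relabeled contexts then have bounded density with respect to true ones, and each round multiplies the error by only a constant.

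### 2.3 In-context Deciphering

The model builds a list of $d^{o(1)}$ keys and selects one. If the text was enciphered by $\pi$, the proof shows that, with probability $1-o(1)$, the selected key $\hat a$ satisfies
$$\sum_{z\in\mathcal V^k}|p(\hat a(\pi(z)))-p(z)|=o(1).\tag{1}$$
Exact recovery is impossible when two tokens are synonyms. Without near-synonyms, the list contains the true key. Let $\Delta(a,b)=\sum_i\Delta_i^{(d,\dots,d)}(a,b)$.

**Proposition 2.4.** If in addition $\min_{a\ne b}\Delta(a,b)$ is bounded below by a positive constant, then the list contains $\pi^{-1}$ with probability $1-o(1)$.

On this event, the mixture over $d!$ keys in [1] can be replaced by a mixture over the list. Its expected cumulative KL divergence from the full model $p$, over all subsequent tokens, is at most the logarithm of the list size, which is $o(\log d)$.

### 2.4 Constructing an Efficient Lexinvariant Model

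We first rename the observed tokens in order of first appearance. Everything below uses only this renamed text, which makes the model lexinvariant.

**Parameters.** Let $r_0$ and $r_1$ be the smallest scales that are at least $\sqrt{\log d}$ and $\log^5d$, respectively. For $j\ge1$, let $r_{j+1}$ be the largest scale at most $r_jd^{\delta/4}$. We stop at $r_J=d$, so $J=O(1/\delta)$.

Let $n=\lceil d^{\gamma+\delta/2}\rceil$. From the start of the text, take batches $0,\dots,J+1$, each with $n$ windows of length $k$. Leave $\lceil\log^2d\rceil$ tokens between consecutive windows. This uses $o(d^{\gamma+\delta})$ tokens.

**Frequencies.** Let $\hat w$ be the empirical distribution of the first tokens of the windows in batch $0$, and let $\hat w(z)=\prod_j\hat w_{z_j}$. Define
$$S_j=\{v:\hat w_v\ge w_{r_j}/(2\Lambda)\}.$$
A plaintext token $b$ is *admissible* for $v$ if $w_b/(2\Lambda)\le\hat w_v\le2\Lambda w_b$. A *labeling* of $S_j$ is an injective map that sends each of its tokens to an admissible token.

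**Scores.** For each later batch, draw $n$ fresh noise windows from $\hat w^{\otimes k}$. Let $N^+(z)$ and $N^-(z)$ count the real and noise windows equal to $z$. A proposed probability $y$ for $z$ has score
$$L(z,y)=N^-(z)\left(\frac y{\hat w(z)}\right)^2-2N^+(z)\frac y{\hat w(z)} .$$
This is the least-squares density-ratio loss of [5].

**Extension.** Enumerate all labelings of $S_0$ and extend each one as follows. Given a labeling $a$ of $S_j$, use batch $j+1$ to compute
$$\Phi(v,b)=\sum_{i=1}^k\ \sum_{u\in S_j^{k-1}}L\big(u\oplus_iv,\ p(a(u)\oplus_ib)\big)$$
for every $v\in S_{j+1}$ and admissible $b$. Replace $a$ by a labeling $a'$ of $S_{j+1}$ that minimizes $\sum_v\Phi(v,a'(v))$. This is a minimum-cost bipartite matching.

**Selection.** After $J$ rounds we have a list of permutations. Using batch $J+1$, select the one, $\hat a$, that minimizes $\sum_zL(z,p(\hat a(z)))$. For $t\ge d^{\gamma+\delta}$, predict
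$$q(v\mid x_{<t})=p\big(\hat a(v)\mid\hat a(x_{t-k+1}),\dots,\hat a(x_{t-1})\big).$$
Predict uniformly at earlier times, and also if $|S_J|<d$, if a required labeling does not exist, or if the conditioning string has probability zero.

## 3 Limits of Efficient Lexinvariance

### 3.1 Setup

**Assumption.** An *XOR sample* of arity $K$ and bias $\rho$, for a secret $\psi\in\{\pm1\}^n$, is a pair $(A,\eta\,\psi_A)$. Here $A$ is a uniform $K$-subset of $[n]$, $\psi_A=\prod_{i\in A}\psi_i$, and $\eta$ is an independent sign with mean $\rho$. A collection of samples is *pseudorandom* if polynomial-size circuits have advantage $o(1)$ in distinguishing it from the same collection with independent uniform labels.

**Assumption 3.1 (noisy XOR).** For all fixed $K\ge3$ and $\epsilon>0$, a collection of $n^{K/2-\epsilon}$ independent samples of arity $K$ and bias $1/2$, with a uniform secret, is pseudorandom.

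This is the usual sparse LPN assumption at constant noise, stated for circuits. It originates in [6, 7] and is supported by sum-of-squares lower bounds [8]. See [9, 10] for recent accounts.

**The parity language.** Let $4$ divide $d$, and split the ranks into $d'=d/4$ consecutive groups of four. Write a token as $(h,m,s)$, with group $h\in[d']$, marker $m\in\{0,1\}$ and sign $s\in\{\pm1\}$.

The groups in the text are i.i.d. from $\omega_h\propto h^{-\alpha}$, and the markers are independent fair bits. A window of length $k$ is *active* if its markers read $1,0,\dots,0$. Active windows cannot overlap. Independently in each active window, the signs have law $2^{-k}(1+\frac14\prod_js_j)$. All other signs are independent and uniform.

### 3.2 Optimal Context Length

**Theorem 3.2.** Fix $k\ge2$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. The parity language is a $k$-gram language, and it is $(k',\alpha)$-Zipfian for every fixed $k'\ge2$. Moreover:

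1. There is $c>0$ such that every lexinvariant model has $\mathrm{Err}_t\ge c-o(1)$ for all $t\le d^{1-\delta}$.
2. Under Assumption 3.1, every efficient lexinvariant model has
$$\mathrm{Err}_t\ge2^{-k-3}-o(1)\qquad\text{for all }k\le t\le d^{\,k\min\{1/2,\,1-\alpha\}-\delta}.$$

We prove this in Appendix B. The obstacle is that Assumption 3.1 concerns equally frequent variables, while skewed frequencies really do help. We overcome it by representing each group as a *product* of XOR variables, with short products for frequent groups and long products for rare ones. This shows that $k$-XOR with variable distribution $\omega$ remains hard almost up to $\|\omega\|_2^{-k}$ samples.

Let $\gamma^*(k,\alpha)$ be the infimum of the exponents $g$ such that every family of $(k,\alpha)$-Zipfian $k$-gram languages has an efficient lexinvariant model with error $o(1)$ for $t\ge d^g$. The two theorems give the following.

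**Corollary 3.3.** Under Assumption 3.1,
$$\gamma^*(k,\alpha)=\max\{1,k(1-\alpha)\}\qquad\text{for }1/2\le\alpha\le1,$$
and $k/2\le\gamma^*(k,\alpha)\le k(1-\alpha)$ for $0<\alpha<1/2$. For $k\ge3$, the exponent equals $1$ exactly when $\alpha\ge1-1/k$. Also, $\sup_k\gamma^*(k,\alpha)$ is $1$ at $\alpha=1$ and is infinite for every $\alpha<1$.

Condition (H) cannot be dropped. At $\alpha=1$, a grammar that acts only on rare words satisfies (Z) and (M) but remains hard up to $d^{k/4-\delta}$ tokens (Remark B.3).

## 4 Related Work

### 4.1 Lexinvariance and Decipherment

The closest work is [1]. Its guarantee is information-theoretic, as are Shannon's analysis [2] and the theory of unsupervised translation of Goldwasser et al. [11]. Nuhn and Ney [3] prove hardness of exact key optimization, which does not imply hardness of prediction. Deciphering frequent symbols first is a known heuristic [12, 13]. We are not aware of an earlier polynomial-time guarantee at nearly linear context for general $k$-gram grammars, or of a matching lower bound. Renaming by first appearance is the pattern representation of [14].

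### 4.2 Growing a Solution from Seeds

Percolation from high-degree vertices has been analyzed for matching correlated power-law random graphs [15, 16]. There, independent random edges distinguish the vertices, whereas our grammars may have arbitrary synonyms and symmetries. Guessing a small sample and extending it is the exhaustive sampling method for dense constraint satisfaction [17, 18]. Our algorithm combines these two ideas.

### 4.3 Hardness of Prediction

Sharan et al. [4] use planted constraint satisfaction to show that predicting hidden Markov models over large alphabets is hard. Our parity language follows that idea, and the new part is the tight dependence on frequencies. Lemma B.1 uses equation resolution, which Bresler and Harbuzova [10] developed into a general reduction. Linear substitution with random masks also appears in [9].

### 4.4 Power Laws

The value $1-1/k$ also appears in scale-free random $k$-SAT, where it governs small unsatisfiable subformulas [19, 20]. Wang et al. [21] show that power-law data can make compositional tasks easier to learn. Chan et al. [22] find empirically that a Zipf exponent near one lets in-context and in-weights learning coexist.

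## 5 Conclusion

For the languages studied here, the cost of removing the lexicon is computational, and Zipf's law is the flattest power law that removes this cost at every window length. Our results are asymptotic: the constants grow quickly with $k$ and $1/\delta$, and the error may vanish slowly. The conditions also exclude very strong collocations. It remains open to determine the exponent for $\alpha<1/2$, and to show that trained Transformers attain the upper bound.

## A Convergence Proof

Positive constants $c,C$ depend only on $k,\alpha,\Lambda,\delta$ and may change between lines. We assume that $d$ is large.

**Proof of Theorem 2.3.** The analysis allows arbitrary tie-breaking, so we may call each cipher token by its true name. The true key is then the identity. By (M), applied once per gap, the polynomially many windows are within total variation $o(1)$ of independent $k$-grams drawn from $p$. We treat them as independent.

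*Frequencies.* Since $\sum_vv^{-\alpha}\le d^{1-\alpha}\sum_v1/v$, we have
$$rw_r\ge\frac{(r/d)^{1-\alpha}}{1+\log d}.\tag{2}$$
In particular, $nw_d\ge d^{\delta/2}/(1+\log d)$. By (Z) and Chernoff's bound, with probability $1-o(1)$ every token satisfies $w_v/(2\Lambda)\le\hat w_v\le2\Lambda w_v$. Fix such a $\hat w$, and let $\kappa\ge(4\Lambda^2)^{1/\alpha}$ be a fixed power of two. Then:

- The identity is a labeling of every $S_j$.
- If $b$ is admissible for $v$, then $w_b$ and $w_v$ are within a factor $4\Lambda^2$.
- $S_j$ contains every token $v\le r_j$. In particular, $S_J=\mathcal V$.
- The tokens of $S_j$ and their admissible labels are at most $\kappa r_j$.

Let $\mu_j$ be $w$ conditioned on $S_j$. Its normalizer $W_j=\sum_{v\in S_j}w_v$ lies between $W(r_j)$ and $W(\kappa r_j)\le2\kappa W(r_j)$.

*The schedule.* We use three estimates, where $j<J$ in (3) and (5):
$$nw_vW_j^{k-1}\ge\log^2d\quad\text{for all }v\in S_{j+1},\tag{3}$$
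$$W(\lambda(\kappa r_j))=o(W(r_j)),\tag{4}$$
$$W(\lambda(\kappa r_{j+1}))\le\tfrac23W(r_j).\tag{5}$$

For (3), write $r=r_j$. We have $w_v\ge cd^{-\delta/4}w_r$ and $W_j\ge rw_r/2$. Also $r^{-1}(r/d)^{k(1-\alpha)}\ge d^{-\gamma}$ for $1\le r\le d$, by checking the endpoints. So (2) bounds the left side of (3) below by $cd^{\delta/4}/\log^kd$.

For (4), the inequality $r_j\ge\sqrt{\log d}$ gives $\lambda(\kappa r_j)=O(\log^2r_j)$. Since $\alpha\le1$, we have $W(C\log^2r)/W(r)\to0$ as $r\to\infty$ with $r\le d$.

For (5), our choice of $r_0$ and $r_1$ gives $\lambda(\kappa r_{j+1})\le\sqrt{r_j}$. The ratio $W(\sqrt r)/W(r)$ tends to $1/2$ if $\alpha=1$, and to $0$ otherwise.

*The list contains a good key.* For a labeling $a$ of $S_j$, define
$$\mathcal E(a)=\mathbb E_{v\sim\mu_j}\,\Delta(v,a(v)).$$
Follow the branch that starts from the identity on $S_0$, for which $\mathcal E=0$. Each round uses a fresh batch. By Lemma A.3, with probability $1-o(1)$ it turns error $\mathcal E$ into at most $C\mathcal E+o(1)$. As $J$ is bounded, the final permutation $a^*$ has $\mathcal E(a^*)=o(1)$.

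Define
$$\chi(a)=\sum_{z\in\mathcal V^k}\frac{(p(a(z))-p(z))^2}{\hat w(z)} .$$
Replace the coordinates of $z$ by their labels one at a time, and apply Lemma A.1 with all indices equal to $J$. This gives $\chi(a^*)\le C\mathcal E(a^*)+o(1)=o(1)$.

*The selected key is good.* The scores satisfy
$$\mathbb E\,L(z,y)=n\,\frac{(y-p(z))^2-p(z)^2}{\hat w(z)}.\tag{6}$$
The expected selection score of $a$ is therefore $n\chi(a)$ plus a term independent of $a$. By (Z) and admissibility, $p(a(z))/\hat w(z)\le C$, so each window contributes a bounded amount. By Hoeffding's inequality and a union bound over the list, all scores are within $o(n)$ of their means with probability $1-o(1)$. Thus $\chi(\hat a)=o(1)$. By Cauchy–Schwarz, the sum in (1) is at most $\sqrt{\chi(\hat a)}$, which proves (1).

*Prediction.* For two distributions $P,Q$ on pairs $(u,v)$,
$$\sum_uP(u)\,\|P(\cdot\mid u)-Q(\cdot\mid u)\|_1\le\|P-Q\|_1+\sum_u|P(u)-Q(u)|\le2\|P-Q\|_1 .$$
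For $t\ge d^{\gamma+\delta}$, condition (M) makes the last $k-1$ tokens independent of $\hat a$ up to total variation $o(1)$. So (1) puts $q$ within expected distance $o(1)$ of the true $k$-gram predictor. The triangle inequality gives the error bound.

*Running time.* There are at most $\lfloor\kappa r_0\rfloor!=d^{o(1)}$ labelings of $S_0$. Only real or noise windows that were actually drawn have nonzero scores. Each affects at most $kd$ entries of $\Phi$. So one round on one branch costs $O(nd)$ for the scores and $O(d^3)$ for the matching. ∎

**Lemma A.1 (substitution).** Let $z$ have independent coordinates $z_h\sim\mu_{j_h}$, and let $a_h$ be a labeling of $S_{j_h}$, for $h\in[k]$. Suppose that $j_i=\min_hj_h$. Put $z'=(a_h(z_h))_h$, and obtain $z''$ from $z'$ by resetting coordinate $i$ to $z_i$. Then, uniformly over the labelings,
$$\mathbb E\,\frac{(p(z')-p(z''))^2}{w(z)^2}\le C\,\mathcal E(a_i)+o(1).$$

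*Proof.* Fix $z_i=v$ and put $b=a_i(v)$. Both are at most $\kappa r_{j_i}$. Let $u$ consist of the other coordinates of $z'$. By admissibility, the integrand is at most $C\phi_i(u;v,b)$. By (Z), $\phi_i\le\Lambda^2$.

Because $a_h$ is injective and admissible,
$$\Pr[a_h(z_h)=x]\le C\,\frac{w_x}{W(r_{j_h})}\,\mathbf 1\{x\le\kappa r_{j_h}\}.$$
The tokens up to $\kappa r_{j_h}$ form a union of bands, and $w$ varies by a factor of at most $2$ on each band. So the law of $a_h(z_h)$ is dominated by a nonnegative combination of uniform distributions on bands, with total coefficient at most $C$.

Since $r_{j_i}\le r_{j_h}$, estimate (4) shows that the bands of scale below $\lambda(\kappa r_{j_i})$ have total coefficient $o(1)$. For every tuple $\mathbf r$ of remaining scales, (H) gives $\Delta_i^{\mathbf r}(v,b)\le\Lambda\Delta(v,b)+\xi_d$. Therefore $\mathbb E_u\phi_i(u;v,b)\le C\Delta(v,b)+o(1)$. Average over $v$. ∎

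**Lemma A.2 (generalization).** For $j<J$ and all tokens $v,b\le\kappa r_{j+1}$,
$$\Delta(v,b)\le C\sum_i\mathbb E_{u\sim\mu_j^{\otimes(k-1)}}\,\phi_i(u;v,b)+k\xi_d .$$

*Proof.* By (5), the bands with scales between $\lambda(\kappa r_{j+1})$ and $r_j$ have $w$-mass at least $W(r_j)/3$. They lie in $S_j$. Hence $\mu_j$ dominates $c$ times a probability mixture of uniform distributions on these bands. For each tuple $\mathbf r$ of their scales, (H) gives $\Delta_i^{(d,\dots,d)}(v,b)\le\Lambda\Delta_i^{\mathbf r}(v,b)+\xi_d$. Average over the mixture and sum over $i$. ∎

**Lemma A.3 (one round).** Fix a labeling $a$ of $S_j$. With probability $1-o(1)$ over batch $j+1$ and its noise windows, the extension $a'$ satisfies $\mathcal E(a')\le C\mathcal E(a)+o(1)$.

*Proof.* Let $M_v=nw_vW_j^{k-1}$ and $\zeta=(\log d)^{-1/4}$. The score $\Phi(v,b)$ is a sum of independent contributions from $2n$ windows. By (Z) and admissibility, each contribution is bounded by $C$ in absolute value and is nonzero with probability at most $Cw_vW_j^{k-1}$. The total variance is thus at most $CM_v$.

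By Bernstein's inequality and (3), the estimate
$$|\Phi(v,b)-\mathbb E\Phi(v,b)|\le\zeta M_v\tag{7}$$
fails with probability at most $2\exp(-c\log^{3/2}d)$. We may therefore assume that it holds for all admissible pairs.

With $u\sim\mu_j^{\otimes(k-1)}$, define
$$\Psi(v,b)=\sum_i\mathbb E_u\,\frac{(p(a(u)\oplus_ib)-p(u\oplus_iv))^2}{w(u)^2w_v^2}.$$
By (6), there is a number $\theta_v$, independent of $b$, such that
$$cM_v\Psi(v,b)\le\mathbb E\Phi(v,b)-\theta_v\le CM_v\Psi(v,b).\tag{8}$$
The identity is feasible in the matching problem. Compare $a'$ with it using (7) and (8), and divide by $\sum_vM_v$. With $v\sim\mu_{j+1}$, we obtain
$$\mathbb E_v\Psi(v,a'(v))\le C\,\mathbb E_v\Psi(v,v)+C\zeta.\tag{9}$$

Now let $f$ be any labeling of $S_{j+1}$. Changing $a(u)$ to $u$ one coordinate at a time and applying Lemma A.1 gives
$$\sum_i\mathbb E_{u,v}\,\frac{(p(a(u)\oplus_if(v))-p(u\oplus_if(v)))^2}{w(u)^2w_v^2}\le C\mathcal E(a)+o(1).\tag{10}$$
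This inequality is deterministic, so it also holds when $f$ depends on the batch.

Taking $f$ to be the identity bounds the right side of (9) by $C\mathcal E(a)+o(1)$. Next take $f=a'$, and combine (10) with (9) using $(x+y)^2\le2x^2+2y^2$. This gives
$$\sum_i\mathbb E_{u,v}\,\phi_i(u;v,a'(v))\le C\mathcal E(a)+o(1).$$
Lemma A.2 completes the proof. ∎

**Proof of Proposition 2.4.** Suppose that $a$ is the identity. Then $\Psi(v,v)=0$. For admissible $b\ne v$, Lemma A.2 bounds $\Psi(v,b)$ below by a positive constant. By (7) and (8), $\Phi(v,b)>\Phi(v,v)$ for all such pairs, so $a'$ is the identity. Induct over the $J$ rounds. ∎

## B Hardness Proof

**Proof of Theorem 3.2.** *Membership.* Let $\nu(h,m,s)=\omega_h/4$. Every proper subset of the signs in an active window is uniform. Hence a string has probability
$$p(z)=\prod_j\nu(z_j)\prod_{\text{active windows }A\text{ inside }z}\Big(1+\tfrac14\prod_{j\in A}s_j\Big).\tag{11}$$
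This is a $k$-gram language. The same observation shows that $(x_t)_{t\le0}$ and $(x_t)_{t\ge k}$ are independent, which gives (M).

A token $v$ in group $h$ has $h\le v\le4h$, and the normalizers of $w$ and $\omega$ are within a factor $4$. Thus $\nu(v)/w_v\in[1/4,4]$, which gives (Z).

By (11), $\phi_i(u;a,b)$ is within constant factors of a function that depends on $u$ only through its markers and signs. Each of the four marker-sign pairs occupies a fraction $1/4+o(1)$ of every band allowed in (H). This proves (H).

*Part 1.* Let $U$ be the set of tokens $v$ with $d^{1-\delta/2}<v\le\eta d$ that do not occur in $x_{<t}$, for a small constant $\eta>0$. A lexinvariant model gives all unseen tokens the same expected probability. So
$$\mathbb E\,q(U\mid x_{<t})\le\frac{\eta d}{d-t}=\eta+o(1).$$
On the other hand, $p(v\mid x_{<t})\ge w_v/6$ and $w_v\le1/v$. Therefore
$$p(U\mid x_{<t})\ge\tfrac16\big(W(\eta d)-W(d^{1-\delta/2})-d^{-\delta/2}\big).$$
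The right side tends to $\eta^{1-\alpha}/6$ if $\alpha<1$, and to $\delta/12$ if $\alpha=1$. For small enough $\eta$, this limit exceeds $2\eta$. Hence $\mathrm{Err}_t\ge\eta-o(1)$.

*Part 2.* The claim is empty if $\alpha=1$, so let $\alpha<1$. Summing the power law gives
$$\|\omega\|_2^2\le1/N,\qquad N=d^{\min\{1,\,2-2\alpha\}}/(C\log d).$$
Every $t$ in the stated range is at most $N^{k/2-\delta/2}$. Thus Lemma B.2 supplies $t$ pseudorandom weighted samples with a secret $\sigma\in\{\pm1\}^{d'}$.

We turn these samples into a text $y_1,\dots,y_t$. First draw the markers. For each active window inside the text, take a fresh sample, use its indices as the groups, and draw the signs uniformly subject to their product being its label. Draw the remaining groups from $\omega$ and the remaining signs uniformly.

With uniform labels, this text is i.i.d. from $\nu$. With planted labels, it is the parity language enciphered by
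$$\pi_\sigma(h,m,s)=(h,m,\sigma_hs).$$
Call that language $p_\sigma$. By lexinvariance, $q$ has the same error on $p_\sigma$ as on $p$.

Let $\bar v$ denote $v$ with its sign flipped. Consider the efficiently computable statistic
$$X=\mathbf 1\{\text{the window ending at }t\text{ is active}\}\cdot\operatorname{sgn}\big(q(y_t\mid y_{<t})-q(\bar y_t\mid y_{<t})\big).$$
With uniform labels, $\mathbb EX=0$ by symmetry.

With planted labels, condition on $\sigma$, on the prefix, and on the randomness of $q$. Consider a pair $\{v,\bar v\}$ that completes an active window. Let $D_p$ and $D_q$ be the probability of $v$ minus that of $\bar v$, under $p_\sigma$ and $q$ respectively. The pair contributes
$$D_p\operatorname{sgn}D_q\ge|D_p|-2|D_p-D_q|$$
to the conditional mean of $X$. By (11), $|D_p|=\frac14(\nu(v)+\nu(\bar v))$. The sum of $|D_p-D_q|$ over the pairs is at most the $L_1$ error. Therefore
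$$\mathbb EX\ge\tfrac14\Pr[\text{active}]-2\,\mathrm{Err}_t=2^{-k-2}-2\,\mathrm{Err}_t .$$
A circuit can accept with probability $(1+X)/2$, so pseudorandomness forces $\mathbb EX=o(1)$. The bound is uniform in $t$, since the circuit may hard-wire the best $t$ for each $d$. ∎

**Lemma B.1 (all even arities).** Under Assumption 3.1, fix an even $K\ge4$. For each even $j$ with $2\le j\le K$, take $\lceil n^{(j-1)/2}\rceil$ independent samples of arity $j$ and bias $1/4$, all with the same uniform secret. The whole collection is pseudorandom.

*Proof.* Start with $(2n)^{K/2-1/8}$ samples of arity $K$ and bias $1/2$ on $2n$ variables. Order each index set at random, and divide the samples equally among the values of $j$.

In the pile for $j$, call the first $K-j/2$ indices the prefix and the last $j/2$ the suffix. Keep a sample if its prefix lies in $\{n+1,\dots,2n\}$ and its suffix lies in $[n]$. This happens with constant probability. Conditional on it, the prefix and suffix are independent uniform tuples of distinct indices.

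There are $\Theta(n^{K-j/2})$ possible prefixes. Each has expected count $\Theta(n^{(j-K)/2-1/8})=o(1)$. So the expected number that occur at least twice is $\Theta(n^{j/2-1/4})$. Multinomial counts are negatively associated, so the variance of this number is at most its mean. By Chebyshev's inequality, it is $\Theta(n^{j/2-1/4})$ with probability $1-o(1)$.

For each repeated prefix, take its first two samples. If their suffixes are disjoint, output the union of the suffixes and the product of the labels. No sample is reused, and the pairing depends only on the prefixes. Each pair has disjoint suffixes with probability $1-o(1)$, so with probability $1-o(1)$ there are enough outputs.

The output sets are independent uniform $j$-subsets of $[n]$. Planted labels have bias $1/4$ for the secret restricted to $[n]$, because the prefix cancels. Uniform labels remain independent and uniform. ∎

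**Lemma B.2 (weighted XOR).** Under Assumption 3.1, fix $k\ge2$ and $\delta\in(0,1)$. Let $\omega$ be any distribution on $[d']$ with $\|\omega\|_2^2\le1/N$, where $N\to\infty$ and $d'\le N^{O(1)}$. Let $\sigma\in\{\pm1\}^{d'}$ be uniform. Then $T\le N^{k/2-\delta}$ independent samples
$$\Big(h_1,\dots,h_k,\ \eta\prod_i\sigma_{h_i}\Big),\qquad h_i\overset{\text{iid}}{\sim}\omega,\quad\mathbb E\eta=\tfrac14,$$
are pseudorandom.

*Proof.* Fix an even $L$ with $L\delta\ge k+1$, and put $n=\lfloor N^{1/L}\rfloor$. Constants may depend on $k$ and $L$.

*A reference distribution.* For fixed even $\ell$, let $R_\ell$ be the law of the set of elements that occur an odd number of times among $\ell$ independent uniform draws from $[n]$. A sequence with odd set $A$ uses at most $(\ell-|A|)/2$ distinct elements outside $A$, and this number can be attained by pairing. Hence
$$R_\ell(A)=\Theta\big(n^{-(\ell+|A|)/2}\big)\qquad\text{for even }|A|\le\ell.\tag{12}$$
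The symmetric difference of $k$ independent draws from $R_L$ has law $R_{kL}$.

*Assigning sets to indices.* Sort $\omega$ in decreasing order, so that $\omega_h\le(Nh)^{-1/2}$. For $\ell=2,4,\dots,L$, give distinct $\ell$-sets $A_h\subseteq[n]$ to the indices with $\binom n{\ell-2}\le h<\binom n\ell$. These indices satisfy
$$\omega_h\le Cn\cdot n^{-(L+\ell)/2}.$$

Assign the remaining indices, those with $h\ge M=\binom nL$, cyclically to the $M$ sets of size $L$. The first such index that a set receives has weight $O(n^{-L})$. Each later one has weight at most the average of the preceding $M$ weights. So each set receives additional mass at most $O(n^{-L})+1/M=O(n^{-L})$.

By (12), the law of $A_h$ for $h\sim\omega$ is therefore at most $CnR_L$ pointwise. Let $Q$ be the law of $A_{h_1}\triangle\cdots\triangle A_{h_k}$. Convolving gives $Q\le Cn^kR_{kL}$. Since $T\le Cn^{kL/2-k-1}$, we obtain
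$$T\,Q(A)\le Cn^{-|A|/2-1}.\tag{13}$$

*Simulation.* Take the samples of Lemma B.1 with $K=kL$ and secret $\psi$. Draw independent uniform signs $\tau_h$ once, and produce each weighted sample as follows.

1. Draw $j$ from the law of $|A|$ under $Q$. Abort if $j=0$.
2. Read fresh samples $(A,y)$ of arity $j$ until one is accepted, accepting with probability $Q(A)/\max_{|A'|=j}Q(A')$.
3. Draw $(h_1,\dots,h_k)$ from $\omega^{\otimes k}$ conditioned on $A_{h_1}\triangle\cdots\triangle A_{h_k}=A$.
4. Output these indices with the label $y\prod_i\tau_{h_i}$.

By (13), the probability of ever aborting is $O(1/n)$. With an unlimited supply, the expected number of samples of arity $j$ that are read is at most
$$T\binom nj\max_{|A|=j}Q(A)\le Cn^{j/2-1}.$$
By Markov's inequality, the supply of Lemma B.1 suffices with probability $1-o(1)$.

Acceptance does not depend on the labels. So, up to total variation $o(1)$, the output indices are i.i.d. from $\omega^{\otimes k}$. Planted labels have the required law for the secret $\sigma_h=\tau_h\psi_{A_h}$, which is uniform because of the masks $\tau_h$. Uniform labels stay independent and uniform.

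All the tables involved have polynomial size, and they can be hard-wired to exponential accuracy. A distinguisher for the weighted samples would thus contradict Lemma B.1. ∎

**Remark B.3.** Take $\alpha=1$, and call a window active only if, in addition, all its groups exceed $\sqrt{d'}$. Conditions (Z) and (M) still hold, and a window is active with probability $4^{-k}+o(1)$. The law of $\omega$ conditioned on $h>\sqrt{d'}$ has squared norm $O(d^{-1/2})$. Repeat the proof of Part 2, drawing the indicators of $h>\sqrt{d'}$ together with the markers and applying Lemma B.2 to this conditional law. Under Assumption 3.1, this gives constant error for all $k\le t\le d^{k/4-\delta}$.

## C Languages with Random Embeddings

**Proof of Proposition 2.2.** We verify (Z), (M) and the hypothesis of Lemma C.1, which gives (H). We use that $w_1\le\|w\|_2=O(1/\log d)$ for $\alpha\le1$. For a string $z$, write $e_z$ for its tuple of embeddings.

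*Hidden Markov models.* By Chebyshev's inequality, with probability $1-o(1)$ each normalizer $\sum_vw_ve_v(s)$ equals $\bar e(s)+o(1)$, where $\bar e(s)=\mathbb Ee_v(s)$. Then, uniformly in $z$,
$$\frac{p(z)}{w(z)}=\mathbb E_{s_1,\dots,s_k}\prod_j\frac{e_{z_j}(s_j)}{\bar e(s_j)}+o(1).$$
This and the same formula for single tokens give (Z) and the hypothesis of Lemma C.1. The text inherits (M) from the hidden chain. Also, $I$ is at most the logarithm of the number of states.

*Neural LMs.* Every next-token probability lies in $[w_v/\Lambda_0,\Lambda_0w_v]$, which gives (Z) and $I\le2\ell\log\Lambda_0$. From any state, the law of the next $\ell$ tokens dominates $\Lambda_0^{-\ell}w^{\otimes\ell}$. This Doeblin condition gives (M), with convergence to stationarity at a geometric rate $\theta<1$ independent of $d$.

Let $\bar g$ be the expectation of $g$ over its last argument. For each context $u\in\mathcal V^\ell$, condition on $e_u$ and apply Hoeffding's inequality to the other embeddings. A union bound shows that, with probability $1-o(1)$, every normalizer satisfies
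$$\sum_vw_v\,g(e_u,e_v)=\bar g(e_u)+O\big(\|w\|_2\sqrt{\log d}\big)=\bar g(e_u)+o(1).$$
Start the chain in the state $(1,\dots,1)$ and run it for a fixed number $j$ of steps before reading $z$. Uniformly in $z$,
$$\frac{p(z)}{w(z)}=\sum_{x\in\mathcal V^j}w(x)\,\Gamma_j(e_1,e_x,e_z)+O(\theta^j)+o(1),$$
where $\Gamma_j$ is the product of the $j+k$ factors $g/\bar g$ along the path.

Condition on $e_1$ and $e_z$. Changing any other $e_v$ changes the sum by $O_j(w_v)$. By McDiarmid's inequality and a union bound over $z$, all these sums are within $o(1)$ of their conditional means with probability $1-o(1)$.

Tuples $x$ that repeat a token, or contain $1$ or a token of $z$, have mass $O_j(w_1)$. So the conditional mean is $F_j(e_1;e_z)+o(1)$, where $F_j$ averages $\Gamma_j$ over $j$ fresh embeddings. The first $j$ factors integrate to one, so $F_j\le\Lambda_0^k$. Letting $j\to\infty$ slowly enough gives the hypothesis of Lemma C.1. ∎

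**Lemma C.1.** Let $e_1,\dots,e_d$ be i.i.d. Suppose that $F$ is bounded uniformly in $d$ and that, with probability $1-o(1)$,
$$\max_{z\in\mathcal V^k}\left|\frac{p(z)}{w(z)}-F(e_1;e_z)\right|=o(1).$$
Then (H) holds with probability $1-o(1)$, for some $\xi_d\to0$.

*Proof.* Fix $a,b,i,\mathbf r$ as in (H). Put $M=\max\{a,b\}$, $\rho=\min_jr_j\ge\lambda(M)$ and $\beta=w_a/(w_a+w_b)$. Up to a uniform $o(1)$ error, $\Delta_i^{\mathbf r}(a,b)$ is the average over $u\in\prod_jB(r_j)$ of
$$\big(\beta F(e_1;e_{u\oplus_ia})-(1-\beta)F(e_1;e_{u\oplus_ib})\big)^2 .$$

Condition on $e_1,e_a,e_b$. Only an $O(1/\rho)$ fraction of the tuples $u$ repeat a token or meet $\{1,a,b\}$. So the conditional mean of this average is within $O(1/\rho)$ of a number that does not depend on $\mathbf r$.

Changing one other embedding $e_v$ changes the average by at most $C\sum_j\mathbf 1\{v\in B(r_j)\}/|B(r_j)|$. The squares of these bounds sum to $O(1/\rho)$. By McDiarmid's inequality, a deviation larger than $(\log\log d)^{-1/4}$ has probability at most
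$$2\exp\left(-\frac{c\log^2(M\log d)}{\sqrt{\log\log d}}\right)\le(M\log d)^{-k-3}$$
for large $d$.

For each $M$ there are at most $2M$ pairs $(a,b)$, $k$ positions, and $O(\log^{k-1}d)$ tuples of scales. The failure probabilities therefore sum to $o(1)$. Outside this event, $|\Delta_i^{\mathbf r}(a,b)-\Delta_i^{\mathbf r'}(a,b)|=o(1)$ uniformly over all the choices in (H). ∎
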